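# Multiple-policy Evaluation within a Square of the Instance-optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

How many episodes does it take to certify the returns of $K$ policies in a given MDP, when the budget may be far below both $K$ and the number of states? We identify a quantity, the *stitched disagreement*, that bounds this cost from above and below on every instance. One algorithm attains it with no preprocessing term and no dependence on the number of states or actions. Up to factors polynomial in the horizon and the inverse accuracy, the algorithm needs at most the square of the number of episodes needed by the best logging policy and confidence procedure, even if both are designed for the MDP at hand. Against adaptive procedures it loses a further factor $\Lambda$, which is at most the rank of the transition kernel. We prove that neither the square nor the factor $\Lambda$ can be avoided.

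## 1 INTRODUCTION

Evaluating $K$ policies one at a time costs a number of episodes linear in $K$. Learning a model costs a number that grows with the number of states $S$. Dann, Ghavamzadeh and Marinov (2023) showed that both costs can be avoided when the policies overlap, by coupling their trajectories in a generative model. Without a generative model, their bound contains a term $SK/\epsilon$. They also gave an instance on which their sampler loses a factor $\sqrt K$, and left open which quantity determines the sample complexity.

Later work sharpened the leading term for a fixed MDP as the accuracy $\epsilon$ or the failure probability $\delta$ tends to zero (Chen et al., 2025; Russo and Pacchiano, 2025). In those limits every relevant state is visited many times. We address the question at every accuracy, including when $K$ and $S$ are exponential in the horizon $H$ and most states are never seen twice.

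Our benchmark $N^*$ is the cost of the best valid procedure *designed for the instance*. This procedure knows the MDP up to a renaming of its states, and only has to certify what it knows. The benchmark $N^*_{\rm off}$ is the same, except that the behavior policies must be fixed in advance. We prove three results.

1. **An upper bound.** One algorithm evaluates all policies with $\tilde O(H\mathcal D/\epsilon^2)$ online episodes, where $\mathcal D$ is the stitched disagreement (Theorem 6).
2. **A lower bound on every instance.** We have $\mathcal D\le 14H^7\min\{(N^*_{\rm off})^2,\ \Lambda (N^*)^2\}$, where $\Lambda$ measures how precisely the agent can steer to individual states (Theorem 8). Thus the algorithm is within a square of every off-policy method, and of every adaptive method in low-rank MDPs.
3. **Optimality of this comparison.** For any growth rates of $\Lambda$ and $N^*$, there are families of instances on which every algorithm needs $\tilde\Omega(\Lambda (N^*)^2)$ episodes (Theorem 10). In particular, no algorithm is instance-optimal in the usual linear sense.

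The comparison in the second result loses a constant factor in accuracy and $\mathrm{poly}(H,1/\epsilon)$ factors in cost. Its purpose is to determine the dependence on the policies and the dynamics, which can range from constant to exponential in $H$.

## 2 PRELIMINARIES AND NOTATIONS

**Notations:** We write $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. The notation $\tilde O$ hides factors polylogarithmic in $K$, $H$, $1/\epsilon$ and $1/\delta$. It never hides $S$ or $A$.

The MDP $M$ has $A$ actions and a finite state space $\mathcal S$ of size $S$, with layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Every episode ends in a terminal state $s_\perp$, which forms layer $H+1$. The kernel $P$ and the deterministic rewards $r(s,a)\ge0$ are unknown. The total reward of every feasible trajectory is at most 1.

The target policies $\pi_1,\dots,\pi_K$ are Markov and may be stochastic. The value function of $\pi_k$ is $v_k(\cdot)$, and its return is $v_k=v_k(s_1)$.

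A *segment* is a sequence $x=(s_i,a_i,\dots,a_{l-1},s_l)$ through consecutive layers. Its length is $|x|=l-i$ and its last state is $\mathrm{end}(x)$. A segment of length zero is *trivial*. We write $d_k(x)$ for the probability that a trajectory of $\pi_k$ contains $x$, and define $d_k(s)$ and $d_k(s,a)$ likewise. Finally, $\mathfrak d(s)$ is the largest probability with which any policy visits $s$.

## 3 PROBLEM SETTING & EXISTING APPROACHES

The learner runs episodes from $s_1$, without resets to other states. It must return intervals $\mathcal I_1,\dots,\mathcal I_K$ of width at most $\epsilon$ that contain all $K$ returns with probability at least $1-\delta$.

To define the benchmark, we attach *serial numbers* to states. A *numbered MDP* is any MDP as in Section 2, with the same horizon and actions as $M$, whose states in each layer $h\le H$ belong to $\mathcal S_h\times\mathbb N$. The target policies ignore the second coordinate. A *copy* of $M$ is obtained by giving each state of $M$ one serial number.

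**Definition 1 (Instance-optimal cost).** *A procedure is valid if, in every numbered MDP, its intervals contain all returns with probability at least $0.9$. Let $N^*(\epsilon)$ be the least $n\ge2$ for which some valid procedure collects $n$ episodes and, on every copy of $M$, returns intervals of width at most $\epsilon$ with probability at least $0.9$.*

*Define $N^*_{\rm off}(\epsilon)$ in the same way, for procedures whose episodes are independent and come from behavior policies fixed in advance. These policies ignore serial numbers, but may be randomized and history-dependent.*

The procedure may depend arbitrarily on $M$. It cannot assume in advance that two routes lead to the same state, since they could lead to two states that look alike to all target policies. Any method that compares states only for equality, and does not rely on a bound on their number, is covered. We show after Theorem 10 that some restriction of this kind is necessary.

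**Definition 2 (Steerability).** *Let $\Lambda=\max_h\sum_{s\in\mathcal S_h}\mathfrak d(s)$.*

If each layer's transition matrix has rank at most $d$, then $\Lambda\le d$. Indeed, choose a basis of rows of maximal volume (Awerbuch and Kleinberg, 2008). By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, so it is dominated by their sum.

### 3.1 Coupling and Tabular Design

With a generative model, the leading term of Dann et al. (2023) is the *expected disagreement* divided by $\epsilon^2$. The expected disagreement is the mean number of distinct state-action pairs in $K$ coupled trajectories. Chen et al. (2025) optimize a mixture of the targets after estimating each occupancy measure to accuracy of order $\epsilon/(SA)$, which takes order $KSA/\epsilon$ episodes. Russo and Pacchiano (2025) prove instance-specific bounds for discounted MDPs as $\delta\to0$. Dragazis et al. (2026) remove the dependence on $S$ for contextual bandits with linear rewards.

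### 3.2 Importance Sampling and Stitching

Trajectory-wise importance sampling does not depend on $S$, but its variance can be exponential in $H$. Marginalized importance sampling averages the weights at each state (Xie et al., 2019), and its guarantees require frequent visits. Yuan et al. (2021) interpolate between the two with a fixed window.

The closest algorithms to ours are POPLER (Jia et al., 2023) and Segment Cover (Li et al., 2026). Both cut trajectories at frequently visited states. Segment Cover learns the cuts from data and stops when the estimated uncovered probability is small. Their guarantees concern deterministic policies and depend on combinatorial properties of the policy class. They do not compare with the best procedure for the given MDP.

Our algorithm also uses mixture weights (Veach and Guibas, 1995) and damped weights (Neu, 2015; Metelli et al., 2021).

### 3.3 Lower Bounds and Competitive Analysis

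Sekhari et al. (2021), Jia et al. (2023) and Krishnamurthy et al. (2025) construct particular hard MDPs by hiding information in states that are rarely revisited. We apply this idea inside an arbitrary MDP. Benchmarks that know an instance up to relabeling appear in distribution testing (Acharya et al., 2011) and query complexity (Grossman et al., 2020).

## 4 MULTIPLE-POLICY EVALUATION WITH A POOLED SAMPLER

Algorithm 1 repeatedly samples for the set $\mathcal K$ of unfinished policies and removes those whose intervals are short. We write $\operatorname{avg}_k$ for the average over $k\in\mathcal K$.

```
Algorithm 1: Evaluation with elimination
input: target policies, accuracy ε, failure probability δ
1  α ← ε/12,  R ← ⌈8 log(2K/δ)⌉,  𝒦 ← [K]
2  for N = 2, 4, 8, ... do
3      ι ← log(6KHRN²/δ),  λ ← 8ι²/(αN)
4      repeat R times
5          get (ŷ_k, ĝ_k), k ∈ 𝒦, from Algorithm 2 with inputs 𝒦, N, λ
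6          I_k ← [ĝ_k − α, ĝ_k + 1 − ŷ_k + α] for each k ∈ 𝒦
7          remove from 𝒦 each k with 1 − ŷ_k + 2α ≤ ε
8          if 𝒦 is empty then return I_1, ..., I_K
```

```
Algorithm 2: Pooled sampler
input: active set 𝒦, batch size N, damping parameter λ
1  T ← empty table
2  for h = 1, ..., H do
3      run a batch of N independent episodes for h steps. Each starts with
       the record (z_k, y_k, g_k) = (1, 1, 0), k ∈ 𝒦. A step from s is:
4          Move:    play a ~ β, where β(a) = avg_k z_k π_k(a|s);
                    observe r and s'; set g_k ← g_k + r·y_k;
                    multiply z_k, y_k, g_k by π_k(a|s)/β(a)
5          Damp:    (y_k, g_k) ← (y_k, g_k)/(1 + λ y_k)
6          Look up: if T(s') is defined, replace the record by T(s')
7      for each state s of layer h+1 that the batch reached, set
       T(s) ← average final record of the episodes that reached s
8  return the entries (y_k, g_k) of T(s_⊥)
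```

In Algorithm 2, $z_k$ is an importance weight for $\pi_k$, $y_k$ is its damped version, and $g_k$ is the weighted reward. The weights also determine the behavior. Where episodes meet, their records are averaged, and the average guides all later episodes through that state. No threshold for frequent visits is needed.

Let $\bar r(s)$ be the largest reward that can be collected before reaching $s$. Each operation preserves the following properties of a record at $s$:

$$\operatorname{avg}_k z_k=1,\qquad 0\le y_k\le z_k,\qquad 0\le g_k\le \bar r(s)\,y_k.\tag{1}$$

### 4.1 Theoretical Analysis

Fix one call to Algorithm 2, and let $\mathcal F_h$ be generated by its first $h$ batches. The *probe* is an imaginary extra episode that uses the completed table. For $s$ in layer $h+1$, let $p(s)$ be the probability, given $\mathcal F_{h-1}$, that the probe reaches $s$. Let $N_s$ count the episodes of batch $h$ that reach $s$. Given $\mathcal F_{h-1}$, the probe and the episodes of batch $h$ are i.i.d. until just before the lookup of step $h$.

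**Theorem 3.** *With probability at least $1-\delta/2$, every interval computed by Algorithm 1 contains the corresponding return.*

*Proof.* Fix a call and a policy $k$. Let $f$ be either $g_k+y_kv_k(s)$ or $y_k-g_k-y_kv_k(s)$, where $s$ is the current state. Since $\bar r(s)+v_k(s)\le1$, (1) gives $0\le f\le y_k$. Let $X_h$ be the mean of $f$ on the probe after step $h$, given $\mathcal F_h$. In the two cases,

$$(X_0,X_H)=(v_k,\hat g_k)\qquad\text{or}\qquad (X_0,X_H)=(1-v_k,\ \hat y_k-\hat g_k).$$

It therefore suffices to show $X_H-X_0\le\alpha$.

A move preserves the mean of $f$ by the Bellman equation, because $\beta(a)>0$ whenever $y_k\pi_k(a|s)>0$. Let $s^i$ be the last state of episode $i$ in batch $h$. Let $\tilde f_i$ and $f_i$ be its values before and after the last damping. Put $m(s)=\mathbb E[\tilde f_i\mid s^i=s,\mathcal F_{h-1}]$ and $c_i=p(s^i)/N_{s^i}$. Then $X_{h-1}=\sum_sp(s)m(s)$, and a state missed by the batch contributes at most $p(s)m(s)$ to $X_h$. Hence

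$$X_h-X_{h-1}\le\sum_ic_i\big(f_i-m(s^i)\big),\qquad f_i\le\frac{\tilde f_i}{1+\lambda\tilde f_i}\le\frac{\log(1+\lambda\tilde f_i)}{\lambda}.$$

Let $\mathcal G_h$ be the event that all $c_i\le8\iota/N$. It can fail only at one of the at most $N$ states with $p(s)>8\iota/N$, and only if $N_s<Np(s)/2$. A Chernoff bound gives $\mathbb P(\mathcal G_h^c)\le Ne^{-\iota}$.

Set $\theta=\iota/\alpha$, so that $\theta c_i\le\lambda$ on $\mathcal G_h$. Given $\mathcal F_{h-1}$ and $s^1,\dots,s^N$, the $f_i$ are independent. On $\mathcal G_h$, Bernoulli's inequality gives

$$\mathbb E\,e^{\theta c_if_i}\le\mathbb E\,(1+\lambda\tilde f_i)^{\theta c_i/\lambda}\le1+\theta c_im(s^i)\le e^{\theta c_im(s^i)}.$$

Thus $e^{\theta(X_h-X_0)}\prod_{t\le h}\mathbb 1\{\mathcal G_t\}$ is a supermartingale. By Markov's inequality and a union bound, the call fails with probability at most $(2K+HN)e^{-\iota}\le\delta/(2RN)$. Summing over calls proves the claim. □

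We now define the complexity measure. A *cutting rule* is a set $\mathcal X$ of nontrivial segments. It is applied to a trajectory by maintaining an *open segment*, initially $(s_1)$, which grows with each transition. When the open segment belongs to $\mathcal X$, we *cut*: it is replaced by the trivial segment at the current state. The rule *fails* on the trajectory if no cut is made at $s_\perp$.

**Definition 4 (Stitched disagreement).** *For cutting rules $\mathcal X_1,\dots,\mathcal X_K$, let*

$$D_1=\sum_x|x|\max_{k:\,x\in\mathcal X_k}d_k(x),\qquad D_2=\sum_x|x|\max_{k:\,x\in\mathcal X_k}\frac{d_k(x)}{d_k(\mathrm{end}(x))},$$

*where empty maxima and $0/0$ are zero. The stitched disagreement $\mathcal D_\alpha$ is the minimum of $D_1+\alpha HD_2$ over all rules such that each $\mathcal X_k$ fails with probability at most $\alpha$ under $\pi_k$.*

The term $D_1$ measures how much the policies disagree about which segments occur. The term $D_2$ measures the same disagreement conditionally on the segment's last state, and is the price of cutting there. Different policies may be cut at different places, and the algorithm does not know the rules.

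The width of an interval is $2\alpha$ plus the lost weight $1-\hat y_k$. The next lemma, proved in Appendix A, bounds this loss.

**Lemma 5.** *For any rules admissible in Definition 4 and any nonempty $\mathcal K$, Algorithm 2 satisfies*

$$\mathbb E\big[\operatorname{avg}_k(1-\hat y_k)\big]\le\alpha+2\lambda D_1+\frac{HD_2}{N}.$$

**Theorem 6.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns intervals of width at most $\epsilon$ that contain all returns, and its number of episodes is*

$$O\left(\frac{H\,\mathcal D_{\epsilon/12}}{\epsilon^2}\log^3\frac{2KH}{\epsilon\delta}\right).$$

*Proof.* Let $N_0$ be the first batch size with $N\ge16\iota^2\mathcal D_\alpha/\alpha^2$. At this size, the bound of Lemma 5 is at most $2\alpha$. By (1), $\operatorname{avg}_k(1-\hat y_k)\ge0$. So in each call, whatever the past, the average width is at most $6\alpha=\epsilon/2$ with probability at least $1/2$.

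On the event of Theorem 3 all widths are nonnegative, so such a call removes at least half of $\mathcal K$. By Hoeffding's inequality, with probability at least $1-\delta/2$, either the algorithm has already stopped or at least $R/4\ge1+\log_2K$ of the $R$ calls are of this kind. It therefore stops within $2RHN_0$ episodes.

Finally, taking every $\mathcal X_k$ to be the set of complete trajectories shows that $\mathcal D_\alpha\le2H^2K$. Hence $\iota=O(\log\frac{2KH}{\epsilon\delta})$ at $N_0$. □

### 4.2 Discussion on the Stitched Disagreement

Each choice of rules gives a guarantee, and Algorithm 1 satisfies all of them at once.

**Corollary 7.** *The episode bound of Theorem 6 is at most each of the following.*

1. *$\tilde O\big(H^3\epsilon^{-2}\sum_\tau\max_kd_k(\tau)\big)$, where $\tau$ ranges over complete trajectories.*
2. *$\tilde O\big(HC\epsilon^{-2}+H^2\min\{KS,S^2A\}\,\epsilon^{-1}\big)$, where $C=\sum_{s,a}\max_kd_k(s,a)$.*
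3. *$\tilde O\big(H^2L|U|^2A^L\epsilon^{-2}\big)$, if $U\supseteq\{s_1,s_\perp\}$ is a set of states whose consecutive visits on every feasible trajectory are at most $L$ steps apart.*

*Proof.* For the first bound, use complete trajectories.

For the second, use all segments of length one, so that $D_1=C$. Each term of $D_2$ is at most one. For a fixed policy and last state, the ratios sum to at most one. Hence $D_2\le\min\{S^2A,KS\}$.

For the third, let $\mathcal X_k$ contain the segments between consecutive visits to $U$ that end at a state with $d_k\ge\alpha/|U|$. This rule fails with probability at most $\alpha$. Comparison with uniformly random actions gives $D_1\le L|U|A^L$, and $D_2\le|U|D_1/\alpha$. □

The coupled sampler of Dann et al. (2023) visits $(s,a)$ with probability at least $\max_kd_k(s,a)$, so $C$ is at most their expected disagreement. Up to a factor $H$, the second bound thus attains their generative-model leading term online. On their $\sqrt K$ example, $C=O(\log K)$. The third bound can be polynomial when $K$, $S$ and the first bound are all exponential.

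## 5 COMPARISON WITH THE BEST PROCEDURE FOR THE INSTANCE

We now show that a valid procedure can be cheap only if cheap cutting rules exist. We assume that total rewards in $M$ are at most $1/2$. This leaves room for an alternative MDP to pay more, and amounts to declaring a reward range twice the true one.

Call $M$ a *tree* if each nonterminal state is reached by at most one sequence of states and actions. Every environment becomes a tree when its history is used as the state.

**Theorem 8.** *For every such $M$, all target policies and all $\epsilon\in(0,1/3)$,*

$$\mathcal D_{3\epsilon}\le14H^7\min\big\{N^*_{\rm off}(\epsilon)^2,\ \Lambda\,N^*(\epsilon)^2\big\}.$$

*If $M$ is a tree, then also $\mathcal D_{3\epsilon}\le8H^2N^*(\epsilon)$.*

The proof, in Appendix B.1, extracts the rules from the procedure. A segment enters $\mathcal X_k$ if the procedure is likely enough both to traverse it and to reach its last state in another episode. We then build an MDP that stores the open segment in the serial number and pays a bonus when the rule fails. The procedure often cannot distinguish this MDP from $M$, so the rule must rarely fail.

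Combining Theorems 6 and 8 gives our main guarantee.

**Corollary 9.** *Let $\epsilon<1/36$, and run Algorithm 1 with accuracy $36\epsilon$ in any such $M$. With probability at least $1-\delta$, its intervals contain all returns and its number of episodes is*

$$\tilde O\left(\frac{H^8}{\epsilon^2}\min\big\{N^*_{\rm off}(\epsilon)^2,\ \Lambda\,N^*(\epsilon)^2\big\}\right).$$

*If $M$ is a tree, the number is $\tilde O(H^3N^*(\epsilon)/\epsilon^2)$.*

Algorithm 1 is itself a valid procedure if we stop it at its episode bound and return $[0,1]$ for unfinished policies. So on every such instance,

$$\sqrt{\frac{\mathcal D_{3\epsilon}}{14H^7\Lambda}}\ \le\ N^*(\epsilon)\ \le\ \tilde O\left(\frac{H\,\mathcal D_{\epsilon/12}}{\epsilon^2}\right).$$

The next theorem shows that no algorithm improves the dependence on $\Lambda$, $N^*$ or $N^*_{\rm off}$ in the first bound of Corollary 9.

**Theorem 10.** *Let $G,m\ge1$ be integers with $J=Gm\ge2$. There are $K=\Theta(J\log J)$ deterministic policies and a family of MDPs, with $H=O(\log J)$ and total rewards in $\{0,1/2\}$, that have the following properties.*

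1. *Every member has $\Lambda\le G\,\mathrm{polylog}(J)$ and $N^*(\epsilon)\le\sqrt m\,\mathrm{poly}(\log J,1/\epsilon)$ for all $\epsilon\in(0,1)$. If $G=1$, the same bound holds for $N^*_{\rm off}(\epsilon)$.*
2. *No algorithm that collects at most $J$ episodes returns correct intervals of width below $1/2$ with probability at least $0.8$ on every member.*

Taking $G=1$ shows that the square is necessary. Taking $m=1$ gives instances with polylogarithmic $N^*$ at fixed accuracy, among which every algorithm needs $\Omega(K/\log K)$ episodes on at least one. Hence, up to logarithms, no algorithm has a better worst-case *ratio* to $N^*$ than separate Monte Carlo evaluation.

The proof also explains the serial numbers in Definition 1. If validity were required only for MDPs on $\mathcal S$ itself, the collision test in Appendix B.2 could be omitted. The factor $\sqrt m$ would then disappear from the first statement, and no polynomial comparison could hold even for $G=1$.

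## 6 CONCLUSION

Stitched disagreement bounds the cost of multiple-policy evaluation from both sides, on every instance and without asymptotics. Averaging importance weights wherever episodes meet attains it. Up to $\mathrm{poly}(H,1/\epsilon)$ factors, logarithms and a constant in accuracy, the best general guarantee in terms of $\Lambda$ and $N^*$ is $\Lambda(N^*)^2$. We have not optimized the powers of $H$ and $1/\epsilon$, and our lower bound does not cover procedures with a generative model.

## References

J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Competitive closeness testing. *COLT*, 2011.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

Y. Chen, A. Pacchiano, and I. Paschalidis. Multiple-policy evaluation via density estimation. *ICML*, 2025.

C. Dann, M. Ghavamzadeh, and T. V. Marinov. Multiple-policy high-confidence policy evaluation. *AISTATS*, 2023.

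S. Dragazis, Y. Chen, and A. Pacchiano. Explore once, evaluate many: Multiple policy evaluation for stochastic linear bandits. arXiv:2610.22252, 2026.

T. Grossman, I. Komargodski, and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

A. M. Metelli, A. Russo, and M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*, 2021.

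G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

A. Russo and A. Pacchiano. Adaptive exploration for multi-reward multi-policy evaluation. *ICML*, 2025.

A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

T. Xie, Y. Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.

C. Yuan, Y. Chandak, S. Giguere, P. Thomas, and S. Niekum. SOPE: Spectrum of off-policy estimators. *NeurIPS*, 2021.

## A Proofs from Section 4

We prove Lemma 5 by tracking a part of each $y_k$ that follows the cutting rule. We first describe the effect of a lookup.

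**Lemma 11.** *Let $f$ be a function of the state and the record. Let $f^-$ and $f^+$ be its values on the probe just before and just after the lookup of step $h$. Conditionally on $\mathcal F_{h-1}$:*

1. *If $f$ is convex in the record, then $\mathbb Ef^+\le\mathbb Ef^-$.*
2. *If $f$ is linear in the record, then $\mathbb E[f^+\mid\mathcal F_h]$ has mean $\mathbb Ef^-$ and variance at most $\frac2N\mathbb E(f^-)^2$.*
3. *Suppose that $f$ is linear in the record and vanishes at all states other than $u$. For a probe conditioned to reach $u$, the variable $p(u)f^+$ has the mean and variance bound given in part 2.*

*Proof.* Given $N_s$ and that the probe reaches $s$, its new record is an average of $\max\{1,N_s\}$ independent variables, each distributed as its old record. Jensen's inequality gives the first claim, and linearity gives the means.

Conditioning on the last states of the batch shows that both variances are at most

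$$\sum_sp(s)^2\operatorname{Var}(f^-\mid s)\;\mathbb E\frac1{\max\{1,N_s\}}.$$

Since $N_s$ is binomial, the last expectation is at most $2\,\mathbb E(1+N_s)^{-1}\le2/(Np(s))$. □

### A.1 Auxiliary weights

Remove from $\mathcal X_k$ all segments with $d_k(x)=0$. This changes neither the failure probability nor $D_1$ and $D_2$.

For the analysis only, add to each record nonnegative weights $\omega_k(e)$, indexed by segments $e$ that end at the current state. Other segments have weight zero. Initially $\omega_k((s_1))=1$.

A move extends every segment by the observed transition. Moves and damping multiply $\omega_k$ by the same factors as $y_k$. These weights are averaged and looked up with the rest of the record, so Lemma 11 applies to them.

After each lookup at a nonterminal state $s$, and before the next move, perform one further operation.

> **Cut.** Let $c_k=\sum_{e\in\mathcal X_k}\omega_k(e)$. Set these weights to zero, and give the trivial segment $(s)$ the weight $\min\{c_k,\ 2d_k(s)/p(s)\}$.

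Throughout, $\sum_e\omega_k(e)\le y_k\le z_k$.

Let $x$ be a segment that passes through the current layer, and let $e$ be its prefix ending in that layer. Define $\xi_k(x)$ as $\omega_k(e)$ times the probability that $\pi_k$ follows the rest of $x$ from $\mathrm{end}(e)$. We say that $x$ *spans* step $h$ if it contains a transition from layer $h$ to layer $h+1$.

**Lemma 12.** *Fix numbers $\phi_k(x)\ge0$. Let $\Gamma_h^\phi=\sum_{x\text{ spans }h}\max_k\phi_k(x)\xi_k(x)$, evaluated on the probe right after the move of step $h$. Then*

$$\sum_h\mathbb E\,\Gamma_h^\phi\le2\sum_x|x|\max_k\phi_k(x)d_k(x).$$

*Proof.* Fix $x$, with first state $s$, and follow $Y=\max_k\phi_k(x)\xi_k(x)$ along the probe. Just before the move out of the layer of $s$,

$$Y\le\frac{\mathbb 1\{\text{the probe is at }s\}}{p(s)}\cdot2\max_k\phi_k(x)d_k(x),$$

where $p(s_1)=1$. So at that time $\mathbb EY\le2\max_k\phi_k(x)d_k(x)$.

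Let $(s',a,s'')$ be the next transition of $x$. A move that follows it multiplies every $\xi_k(x)$ by the same factor $1/(\beta(a)P(s''|s',a))$. Any other move sets them all to zero. Thus a move does not increase $\mathbb EY$.

Damping and cutting do not increase the weight of a nontrivial segment. A lookup does not increase $\mathbb EY$, by Lemma 11. The bound therefore holds at each of the $|x|$ steps that $x$ spans. □

### A.2 Proof of Lemma 5

Write $\Gamma_h$ for $\Gamma_h^\phi$ with $\phi_k(x)=\mathbb 1\{x\in\mathcal X_k\}$. Write $\Gamma_h'$ for the choice $\phi_k(x)=\mathbb 1\{x\in\mathcal X_k\}/d_k(\mathrm{end}(x))$. Lemma 12 gives

$$\sum_h\mathbb E\Gamma_h\le2D_1,\qquad\sum_h\mathbb E\Gamma_h'\le2D_2.\tag{2}$$

Suppose that the open segment is $e$, that the rule $\mathcal X_k$ is about to be applied to it, and that the trajectory continues with $\pi_k$. Let $F_k^u(e)$ be the probability of a cut at the state $u$, now or later. For the probe, define

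$$W_k^u=\sum_e\omega_k(e)F_k^u(e).$$

Up to and including the lookup in the layer of $u$, moves and lookups preserve $\mathbb EW_k^u$. Damping can only decrease $W_k^u$. A cut at a state $s$ in an earlier layer decreases it by an amount between zero and $(c_k-2d_k(s)/p(s))_+$, because $F_k^u(e)=F_k^u((s))$ for every $e\in\mathcal X_k$ ending at $s$.

Let $W_{k,h}^u$ be the value right after move $h$. A cut at $u$ requires completing the open segment to some $x\in\mathcal X_k$ and then reaching $u$. Hence

$$W_{k,h}^u\le\sum_{x\in\mathcal X_k,\ x\text{ spans }h}\xi_k(x)\;\mathbb P_{\pi_k}(\text{reach }u\text{ from }\mathrm{end}(x)).$$

The last probability is at most $\min\{1,\ d_k(u)/d_k(\mathrm{end}(x))\}$. Moreover, a trajectory has at most $H$ cuts. Therefore

$$W_{k,h}^u\le\Gamma_h,\qquad W_{k,h}^u\le d_k(u)\,\Gamma_h',\qquad\sum_uW_{k,h}^u\le Hz_k.\tag{3}$$

Initially $W_k^{s_\perp}\ge1-\alpha$, and after the last lookup $W_k^{s_\perp}\le\hat y_k$. It remains to bound the expected losses in between.

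**Loss from damping.** At step $h$, the loss is at most $\lambda y_kW_{k,h}^{s_\perp}\le\lambda z_k\Gamma_h$. By (1) and (2), the expected total, averaged over $k$, is at most $2\lambda D_1$.

**Loss from cutting.** Fix $k$ and a nonterminal state $u$ in layer $l+1$. If $d_k(u)=0$, then $c_k=0$ at $u$, so assume $d_k(u)>0$. Let $Z=p(u)c_k$ for a probe conditioned to reach $u$, with $Z=0$ if $p(u)=0$. The expected loss at $u$ is at most $\mathbb E(Z-2d_k(u))_+$.

For $h<l$, let $X_h$ be the mean of $W_k^u$ after lookup $h$, given $\mathcal F_h$. Put $X_l=Z$, and note that $X_0\le d_k(u)$. Let $X_h'$ be the mean of $W_k^u$ just before lookup $h$, given $\mathcal F_{h-1}$. Then $X_h'\le X_{h-1}$. With $\Delta_h=X_h-X_h'$, it follows that

$$Z\le d_k(u)+\sum_{h\le l}\Delta_h.$$

By Lemma 11, the $\Delta_h$ are martingale differences with $\mathbb E\Delta_h^2\le\frac2N\mathbb E(W_{k,h}^u)^2$. For $h=l$ we use its third part, since in that layer $W_k^u$ equals $c_k$ at $u$ and is zero elsewhere. The inequality $(t-d)_+\le t^2/(4d)$ and (3) now give

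$$\mathbb E(Z-2d_k(u))_+\le\frac1{2N}\sum_{h\le l}\frac{\mathbb E(W_{k,h}^u)^2}{d_k(u)}\le\frac1{2N}\sum_{h}\mathbb E\big[W_{k,h}^u\Gamma_h'\big].$$

Sum over $u$ and average over $k$. By (1), (2) and (3), the result is at most $\frac H{2N}\sum_h\mathbb E\Gamma_h'\le HD_2/N$. Adding the two losses to $\alpha$ proves the lemma. □

## B Proofs from Section 5

### B.1 Proof of Theorem 8

Fix a procedure as in Definition 1 that collects $n\ge2$ episodes. Number all segments that do not end in $s_\perp$ by a uniformly random permutation $\sigma$. Let $\mathbb P_0$ be the law of the experiment on the copy of $M$ in which $s$ has serial number $\sigma((s))$.

For a cutting rule $\mathcal X$, let $\mathcal E_{\mathcal X}$ be the event that at least one of the following occurs:

- the rule fails on some episode;
- two episodes visit the same state of $M$ and, after the rule is applied there, have different open segments.

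**Lemma 13.** *If $\mathbb P_0(\mathcal E_{\mathcal X})\le1/2$, then $\mathcal X$ fails with probability at most $2\epsilon$ under every target policy.*

*Proof.* Define a numbered MDP $M'$ whose states are the possible open segments $e$, presented as $(\mathrm{end}(e),\sigma(e))$. Action $a$ draws $s'\sim P(\cdot\mid\mathrm{end}(e),a)$. If $s'\ne s_\perp$, the next state is $(s')$ when $(e,a,s')\in\mathcal X$, and $(e,a,s')$ otherwise. The rewards are those of $M$, plus $1/2$ at the last step if $(e,a,s_\perp)\notin\mathcal X$.

Total rewards in $M'$ are at most one. For every $\sigma$, the return of $\pi_k$ in $M'$ is

$$v_k'=v_k+\tfrac12\,\mathbb P_{\pi_k}(\mathcal X\text{ fails}).$$

Let $\mathbb P_1$ be the law of the experiment in $M'$. Consider a transcript that is possible under $\mathbb P_0$ and lies outside $\mathcal E_{\mathcal X}$. Its rewards are the same in both MDPs. Under either law, its probability is the product of three factors: the procedure's choice probabilities, the transition probabilities of $M$, and the probability that $\sigma$ produces the observed numbers.

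The first two factors agree. So does the third, by symmetry of $\sigma$, because the visited states correspond one-to-one to the visited open segments. Hence the transcript has the same probability under both laws.

Under $\mathbb P_0$, we have $\mathcal I_k\subseteq(-\infty,v_k+\epsilon]$ with probability at least $0.8$. Under $\mathbb P_1$, this therefore has probability at least $0.3$. Validity forces $v_k'\le v_k+\epsilon$. □

**The rules.** For a nontrivial segment $x$, let $\kappa(x)$ be the $\mathbb P_0$-probability that one episode contains $x$ and another visits $\mathrm{end}(x)$. Define

$$\mathcal X_k=\{x:\ d_k(x)\le2H^2\kappa(x)\}.$$

On $\mathcal E_{\mathcal X_k}$, some episode contains a nontrivial segment $x\notin\mathcal X_k$ whose last state another episode visits. This includes the case of failure, since every episode visits $s_\perp$. A trajectory contains at most $H^2$ nontrivial segments, so

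$$\mathbb P_0(\mathcal E_{\mathcal X_k})\le\sum_{x\notin\mathcal X_k}\kappa(x)\le\frac1{2H^2}\sum_xd_k(x)\le\frac12.$$

By Lemma 13, $\mathcal X_k$ fails with probability at most $2\epsilon$ under $\pi_k$.

Let $n_s$ count the episodes that visit $s$, and put $\mu(s)=\mathbb E_0n_s/n$. This is a probability distribution on each layer. Delete from $\mathcal X_k$ the segments that end at a state with $d_k(s)<\epsilon\mu(s)/H$. Policy $\pi_k$ visits such a state with probability at most $\epsilon$, and all other trajectories are cut as before. The reduced rules fail with probability at most $3\epsilon$. Hence

$$\mathcal D_{3\epsilon}\le2H^3\sum_{x:\,\kappa(x)>0}\kappa(x)\left(1+\frac{3H^2}{\mu(\mathrm{end}(x))}\right).\tag{4}$$

**Counting repeated visits.** Fix a starting layer and a last state $s$. Each episode contains at most one segment of this kind. Summing over such segments gives

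$$\sum_x\kappa(x)\le\mathbb E_0\big[n_s\mathbb 1\{n_s\ge2\}\big]\le\min\big\{n\mu(s),\ \mathbb E_0[n_s(n_s-1)]\big\}.$$

Given $\sigma$ and the earlier episodes, a new episode visits $s$ with probability at most $\mathfrak d(s)$. Therefore $\mathbb E_0[n_s(n_s-1)]\le2n^2\mu(s)\mathfrak d(s)$. There are at most $H^2$ pairs of starting and ending layers, so (4) yields

$$\mathcal D_{3\epsilon}\le2H^5n+12H^7\Lambda n^2\le14H^7\Lambda n^2.$$

For independent episodes, $\mathbb E_0[n_s(n_s-1)]\le n^2\mu(s)^2$. The same calculation then holds with 1 in place of $\Lambda$.

**Trees.** Let $\mathcal X_k$ consist of the complete trajectories with $d_k(\tau)\le2\kappa(\tau)$. Each nonterminal state determines its open segment, so $\mathcal E_{\mathcal X_k}$ occurs only if some episode lies outside $\mathcal X_k$. This has probability at most $\sum_{\tau\notin\mathcal X_k}\kappa(\tau)\le1/2$, and Lemma 13 applies. Since $\sum_\tau\kappa(\tau)\le n$, we have $D_1=D_2\le2Hn$. Thus $\mathcal D_{3\epsilon}\le8H^2n$. □

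### B.2 Proof of Theorem 10

**Construction.** Set

$$\ell=\lceil\log_2(200J)\rceil,\qquad L=\lceil\log_2(100\ell J)\rceil,\qquad K=2^L,\qquad w=\ell^2L.$$

The actions are $0,1,\dots,K$. There are $G$ *gateway* states, each with its own $m$ *blocks*.

- At $s_1$, a secret action $a^\star\in[K]$ leads to a control state. From there, action $i\in[G]$ leads to gateway $i$, and all other actions lead to gateway 1.
- Every other action at $s_1$ leads to a second state, whose successor is a uniformly random gateway.
- Each gateway leads to the entry of a uniformly random one of its blocks.
- A state of block $j$ has a depth $t\in\{0,\dots,L\}$, a position $q\in[w]$ and a bit $b$. The entry $(0,1,0)$ is the only state at depth zero. For $t<L$, action $a\in\{0,1\}$ moves
$$(t,q,b)\ \longmapsto\ \big(t+1,\ f_j(t,q,a),\ b\oplus\zeta_j(t,q,a)\big).$$
Other actions behave like action 0.

At depth $L$ the reward is $b/2$ and the episode ends. All other rewards are zero. The family consists of all choices of $a^\star$, $f$ and $\zeta$. The targets are indexed by $k\in\{0,1\}^L$. Policy $\pi_k$ plays $k_{t+1}$ at depth $t<L$, and action 0 elsewhere.

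We have $H=L+4$. Every block state has $\mathfrak d(s)\le1/m$, so $\Lambda\le2wG$.

**Proof of the second statement.** Let $\mathbb Q$ be the law of the experiment when $a^\star$ and all entries of $f$ and $\zeta$ are independent and uniform. Call the triples $(t,q,a)$ the *edges* of a block. Let $\mathcal E_k$ be the event that, in some block, the algorithm has tried every edge on the route of $\pi_k$.

The secret action is played with probability at most $J/K\le0.01$. Until then, episodes enter independent uniform blocks. The probability that these episodes enter some block more than $\ell$ times is at most $J/\ell!\le0.01$.

During the first $\ell$ visits to a block, at most $\ell L$ new edges are tried. Each leads to a previously seen position at the next depth with conditional probability at most $\ell/w$. If this happens $Z$ times, then

$$\mathbb E\,2^Z\le(1+\ell/w)^{\ell L}\le e.$$

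In the graph of tried edges, the number of routes from the entry to a given final position is at most the product of the nonzero in-degrees, which is at most $2^Z$. At most $\ell$ final positions are seen. So the expected number of complete routes in the block is at most $e\ell$, and

$$\frac1K\sum_k\mathbb Q(\mathcal E_k)\le0.02+\frac{e\ell J}K<0.05.$$

Fix $k$ with $\mathbb Q(\mathcal E_k)<0.05$. For $b\in\{0,1\}$, let $\mathbb Q_b$ be $\mathbb Q$ conditioned on $\pi_k$ ending with bit $b$ in every block. Under $\mathbb Q_b$, we have $v_k=b/2$.

Given $f$ and a transcript outside $\mathcal E_k$, the route of $\pi_k$ in each block contains an unobserved entry of $\zeta$, which is still uniform. The conditioning event therefore has conditional probability $2^{-J}$, equal to its prior probability. By Bayes' rule, $\mathbb Q_b$ and $\mathbb Q$ agree on such transcripts.

If the algorithm succeeded on every member, each of the two events

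$$\{b/2\in\mathcal I_k\text{ and }\mathcal I_k\text{ has width below }1/2\},\qquad b\in\{0,1\},$$

would have $\mathbb Q$-probability at least $0.75$. They are disjoint, which is a contradiction.

**Proof of the first statement.** Fix a member $M$. Let $V_k(j)$ be the reward of $\pi_k$ in block $j$ of $M$. A block has at most $B=4w(L+1)$ pairs of a reachable state and a binary action. Set $\gamma=\epsilon/(8HB)$. The procedure has two phases.

1. Run $n_1=O(\epsilon^{-2}\log K)$ episodes with action 0, and record the numbered gateways they reach.
2. For each recorded gateway, run $2n_2$ episodes that go to it through the control state and play action 0 there. In the block reached, choose one of its reachable pairs uniformly, and play a fixed action string that passes through this pair in $M$.

The procedure *gives up*, returning $[0,1]$ for every policy, if it sees a transition or reward that is impossible in $M$. It also gives up if it sees one state of $M$ with two serial numbers. Otherwise, $\mathcal I_k$ has width $\epsilon$ and is centered at the average of $V_k(j)$ over the second phase. The procedure never gives up on a copy of $M$. For $G=1$, its behavior policies are fixed in advance.

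We show that it is valid for some $n_2=\tilde O(H\sqrt{wm}/\gamma+\epsilon^{-2})$. Consider any numbered MDP, with values $v_k'$. All targets play action 0 before entering a block. Apply Hoeffding's inequality to the sum of the first two rewards and the value of the third state. Except with probability $0.02$, either the procedure gives up, or every $v_k'$ is within $\epsilon/4$ of the average of $v_k'(u)$ over the recorded gateways $u$.

It now suffices to prove the following for each recorded $u$. Except with probability $0.02/n_1$, either the procedure gives up, or for all $k$ the average of $V_k(j)$ over the episodes assigned to $u$ is within $\epsilon/4$ of $v_k'(u)$.

Unless the procedure gives up, these $2n_2$ episodes all pass through $u$. We may take their continuations from an i.i.d. sequence drawn in advance. For each state in the blocks of this gateway, call its most probable serial number under such a continuation its *usual* number. A path from $u$ is *faithful* if its transitions and rewards are possible in $M$ and all its block states have their usual numbers.

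*Case 1: a continuation is unfaithful with probability at most $\gamma$.* For a reachable pair $(s,a)$ in block $j$, consider the probability that playing $a$ at $s$, with its usual number, breaks faithfulness. Take it to be one if continuations never reach $s$. Let $\rho_j$ be the largest of these probabilities.

After a faithful entry into block $j$, a continuation is unfaithful with probability at least $\rho_j/B$. A target policy is unfaithful with probability at most $H\rho_j$. The entry step has the same law for both. So each target is unfaithful with probability at most $HB\gamma=\epsilon/8$, and

$$|v_k'(u)-\mathbb EV_k(j)|\le\epsilon/8.$$

Hoeffding's inequality and a union bound over $k$ bound the sampling error by another $\epsilon/8$.

*Case 2: a continuation is unfaithful with probability above $\gamma$.* If an impossible transition or reward has probability at least $\gamma/2$, the procedure misses it with probability at most $e^{-\gamma n_2}$.

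Otherwise, in some layer, unusual numbers on the at most $2wm$ states of these blocks have total probability at least $\gamma/(2H)$. Let $2\eta_s$ be the probability of reaching $s$ with an unusual number, so that $\sum_s\eta_s\ge\gamma/(4H)$. Assign the serial numbers of $s$ one at a time to the lighter of two classes. The final imbalance is at most the probability of the usual number, so each class has probability at least $\eta_s$.

With a Poisson$(n_2)$ number of continuations, the probability that no state is seen in both of its classes is at most

$$\prod_s\big(1-(1-e^{-n_2\eta_s})^2\big)=\exp\Big(-\sum_s\varphi(n_2\eta_s)\Big),\qquad\varphi(t)=t-\log(2-e^{-t}).$$

The function $\varphi$ is increasing and convex, with $\varphi(0)=0$. On $[0,1]$ it satisfies $\varphi(t)\ge(1-e^{-t})^2\ge t^2/4$. Convexity then gives $\varphi(t)\ge\min\{t,t^2\}/4$ for all $t\ge0$. Put $\nu=n_2\gamma/(4H)$. By Jensen's inequality,

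$$\sum_s\varphi(n_2\eta_s)\ge\frac14\min\Big\{\nu,\ \frac{\nu^2}{2wm}\Big\}.$$

The Poisson number is at most $2n_2$ with probability at least $1/2$, so using exactly $2n_2$ continuations at most doubles the probability of a miss. Taking $\nu\ge4\sqrt{2wm}\,\log(100n_1)$ makes this probability at most $0.02/n_1$.

The procedure is therefore valid. It collects $n_1(1+2n_2)\le\sqrt m\,\mathrm{poly}(\log J,1/\epsilon)$ episodes. □
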